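# Imitative Attacker Deception with Schedules, Attack Plans, and Constrained Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker whose payoffs are being learned can profit from imitating different payoffs. Nguyen and Xu showed that his best imitation drives the defender to her maximin strategy, provided that she has no scheduling constraints, he attacks one target, and his lies are unconstrained. We relax each of these assumptions. For unconstrained single-target attackers and *arbitrary schedules*, we find the attacker's optimal utility in closed form, and we determine exactly which schedule families preserve the maximin conclusion. In *every finite Stackelberg game*, including multi-target security games, we show that a report that is zero-sum on all actions but one comes arbitrarily close to the optimum. For single-target attackers with *bounded lies* and subset-closed schedules, we characterize what can be induced and optimize it to any precision in polynomial time, given a defender oracle. Without schedules, a limit on the number of lies can be added. NP-hardness results show that these restrictions on the schedules cannot simply be dropped.

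## 1 Introduction

Stackelberg security games (SSGs) guide the allocation of security resources in a number of deployed systems [Tambe, 2011]. The defender seldom knows the attacker's payoffs, so she may try to learn them from his responses [Letchford *et al.*, 2009; Blum *et al.*, 2014]. This invites *imitative deception*, in which the attacker behaves throughout as if he had other payoffs. Nguyen and Xu [2019], and independently Gan *et al.* [2019a], proved that an optimal imitation is essentially zero-sum and leaves the defender playing maximin.

That theorem concerns the simplest security game. Real patrols cover bundles of targets, and often cannot skip part of a bundle [Guo *et al.*, 2019]. Attackers may strike several targets, and some lies are too implausible to tell. We therefore ask:

*What is the attacker's optimal deception once schedules, multi-target attacks, or constraints on his lies are present?*

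### 1.1 Results and Implications

For unconstrained single-target attackers, we solve the problem under arbitrary schedules (Theorem 1). The optimal report departs from the zero-sum payoff at one target only. The defender's strategy need not be maximin, however. The maximin conclusion holds for all payoffs if and only if the schedules have an exchange property that we call *releasability*.

Nguyen and Xu observed that their theorem fails in general Stackelberg games. We show that its zero-sum structure survives (Theorem 2). In every finite game, one exceptional action suffices to approach the best utility obtainable by any report. We also determine the attacker's best guarantee when the defender selects her equilibrium strategy adversarially, with no genericity assumption. For multi-target attacks, it matters that the exception applies to a whole attack plan. If reports must be additive over targets, the problem is NP-hard even to approximate (Theorem 6).

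For constrained deception, Nguyen and Xu gave mixed integer linear programs (MILPs), whose running time grew exponentially in their experiments. We give a characterization for subset-closed schedules (Theorem 3) and settle the complexity of each single-target case below.

| Schedules | Unconstrained | Value bounds | Value bounds and a limit on lies |
|---|---|---|---|
| None | closed form (known) | polynomial (Thm. 4) | polynomial (Thm. 5) |
| Subset-closed | closed form (Thm. 1) | polynomial (Thm. 4) | NP-hard (Thm. 5) |
| Arbitrary | closed form (Thm. 1) | NP-hard (Thm. 4) | NP-hard (Thm. 5) |

Here "polynomial" assumes the defender oracle of Section 2 and allows an additive error $\eta$, at a cost polynomial in $\log(1/\eta)$.

### 1.2 Additional Related Work

The strongest general result we know is that of Birmpas *et al.* [2021, Theorem 4.1]. If any payoff matrix may be reported, a profile can be made an equilibrium exactly when it gives the leader at least her maximin utility. Our benchmark $V$ below is theirs. We also borrow from them the idea of combining zero-sum punishments with a steep penalty on one action. Their report ties that action's payoff to the leader's payoff from a *different* action. In an SSG, this makes one target's payoff depend on another target's coverage, so the report is not a security payoff. Our constructions avoid this dependence.

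Their Theorem 5.4 obtains a unique, nearly optimal equilibrium when the leader has a unique best pure reply to each follower action. Theorem 2 recovers that payoff guarantee, though not uniqueness, and gives the best possible guarantee when the assumption fails.

Other work studies leader policies against imitation [Gan *et al.*, 2019a; 2019b], extensive-form games [Chen *et al.*, 2022], and followers who must first learn the leader's payoffs [Chen *et al.*, 2023].

## 2 Preliminaries and Our Model

**Stackelberg games.** The defender chooses $\mathbf y$ from a polytope $\mathbf X$. The attacker then chooses $a$ from a finite set of at least two actions. Their payoffs $d_a(\mathbf y)$ and $u_a(\mathbf y)$ are affine in $\mathbf y$.

A *report* is a family $\hat u=(\hat u_a)$ of affine functions. A pair $(\mathbf y,a)$ is an *outcome* of the report if $a$ maximizes $\hat u_a(\mathbf y)$. A *strong Stackelberg equilibrium* (SSE) is an outcome that maximizes $d_a(\mathbf y)$, and this maximum is the report's *value*. As in Nguyen and Xu [2019], the attacker receives his true utility in the SSE he likes best, unless we say otherwise. Let

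$$M=\max_{\mathbf y\in\mathbf X}\min_a d_a(\mathbf y),\qquad V_a=\max\{u_a(\mathbf y):\mathbf y\in \mathbf X,\ d_a(\mathbf y)\ge M\},\qquad V=\max_aV_a .$$

Every report has value at least $M$, since the defender can play maximin. Hence no report earns the attacker more than $V$.

**Security games.** There are $N\ge2$ targets. The defender's pure strategies form a nonempty family $\mathcal E$ of sets of covered targets, and $\mathbf X$ is the convex hull of their indicator vectors. The family is *subset-closed* if it contains all subsets of its members. The game has *no schedules* if $\mathcal E$ consists of all sets of size at most $K$, for some $K\ge1$.

Unless stated otherwise, the attacker picks one target $j$. At coverage $r$ the payoffs are

$$d_j(r)=rR^d_j+(1-r)P^d_j,\qquad u_j(r)=rP^a_j+(1-r)R^a_j,$$

where $R^d_j>P^d_j$ and $R^a_j>P^a_j$. We regard these as lines on $\mathbb R$ and put $t_j(v)=d_j^{-1}(v)$. A *security report* consists of one strictly decreasing line $\hat u_j$ for each target, evaluated at $y_j$. It *induces* $(i,s)$ if it has an SSE $(\mathbf x,i)$ with $x_i=s$.

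Our algorithms take rational inputs and use a *defender oracle*, which returns a maximum-weight member of $\mathcal E$ for target weights of any sign (cf. [Xu, 2016]). Given such an oracle, linear programs (LPs) over $\mathbf X$ with additional explicit variables and constraints can be solved in polynomial time [Grötschel *et al.*, 1988].

## 3 Unconstrained Imitative Deception

Call $\mathcal E$ *releasable* if the following holds whenever $i\in E\in\mathcal E$ and some member of $\mathcal E$ omits $i$: there is a member that omits $i$ and contains $E\setminus\{i\}$. Subset-closed families are releasable, and so are the bases of any matroid.

**Theorem 1.** *Consider a single-target security game with an arbitrary family $\mathcal E$. Let $m_i=\min_{\mathbf y\in\mathbf X}y_i$ and $s_i=\max\{m_i,t_i(M)\}$.*

*(a) The attacker's optimal utility is $\max_iu_i(s_i)=V$. For any maximizer $i^*$, it is attained by a security report with $\hat u_j=-d_j$ for all $j\ne i^*$. This report is computable in polynomial time given the oracle, and the defender receives $\max\{M,d_{i^*}(m_{i^*})\}$.*

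*(b) The family $\mathcal E$ is releasable if and only if, for all payoffs of both players, some optimal deceptive SSE has the defender playing a maximin strategy.*

Thus security reports are as powerful as arbitrary ones, whatever the schedules. The second theorem carries the form of this report to all games. A *one-exception report* has $\hat u_b=-d_b$ for every action $b$ except one action $a$, for which

$$\hat u_a=\alpha u_a-\beta d_a+\gamma,\qquad \alpha\ge0,\quad\beta>0,\quad\gamma\in\mathbb R .$$

The *guarantee* of a report is the attacker's utility when the defender picks her SSE strategy adversarially:

$$\inf_{\mathbf y\text{ an SSE strategy}}\ \max\{u_a(\mathbf y):(\mathbf y,a)\text{ is an SSE}\}.$$

Let $Z$ be the guarantee of the zero-sum report $\hat u=-d$. Call an action $a$ *live* if $\max_{\mathbf y}d_a(\mathbf y)>M$.

**Theorem 2.** *The following hold in every Stackelberg game of Section 2.*

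*(a) For each $\eta>0$, some one-exception report earns the attacker at least $V-\eta$.*

*(b) The supremum of the guarantee over all reports is $\max\big(\{Z\}\cup\{V_a:a\text{ live}\}\big)$. One-exception reports have the same supremum.*

The quantity in (b) equals $V$ when all actions are live. It also equals $V$ under the assumption of Birmpas *et al.* that each $d_a$ has a unique maximizer. Indeed, if $a$ is not live, that maximizer is the only maximin strategy, and so $Z\ge V_a$.

For multi-target attacks, let the attacker choose among nonempty sets of targets, called *plans*. Both players' true payoffs add up over the targets in the plan.

**Corollary 1.** *Let the plans be listed explicitly and let $\mathcal E$ be arbitrary. The attacker can earn $V-\eta$ by reporting zero-sum payoffs for every plan but one. In that plan he assigns each target a new reward and a smaller penalty. Given the oracle, the report can be found in time polynomial in the input size and $\log(1/\eta)$.*

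**Example 1 (Maximin fails under schedules).** Let $\mathcal E=\{\{1,2\},\{3\}\}$, so that the coverage is $(p,p,1-p)$. Set $d_1(r)=d_3(r)=r-1$ and $d_2(r)=r$. Set $u_2(r)=1-r$ and $u_1(r)=u_3(r)=-r$. The only maximin strategy is $p=1/2$, against which the attacker earns at most $1/2$.

Now let him report $\hat u_2(r)=1-2r$, with zero-sum payoffs elsewhere. Target 2 is then a best response only at $p=0$. The defender gets $0$ there and at most $-1/2$ elsewhere. She therefore chooses $p=0$, and the attacker earns $1$.

**Example 2 (The loss $\eta$ in Theorem 2 is necessary).** Let $\mathbf X=[-1,1]\times[0,2]$, with $d_1=y_1$, $d_2=-y_1$ and $d_3=d_4=1-y_1-y_2$. Let $u_1=y_2-y_1$ and $u_2=u_3=u_4=0$. Then $M=0$, and $V=2$ is reached only by action 1 at $(0,2)$.

Suppose a one-exception report makes this an SSE, necessarily of value $0$. At least one of actions 3 and 4 is reported as $1$ at $(0,2)$. So action 1 is the exception, and $\hat u_1(0,2)\ge1$. At $(-\delta,0)$, with $\delta>0$, every other action gives the defender a positive payoff, so action 1 must be the best response. Letting $\delta\to0$ gives $\hat u_1(0,0)\ge0$.

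Hence $\hat u_1(0,1)\ge1/2$, while the other actions are reported as $0$ at that point. Action 1 is then a best response at $(\delta,1)$ for small $\delta>0$. The defender gets $\delta>0$ there, a contradiction.

### Proofs of Theorems 1 and 2

The proofs take three steps. We first construct the security report, then decide when maximin survives, and finally treat general games.

#### Step 1: Inducing a Prescribed Coverage

**Lemma 1.** *Suppose that some strategy in $\mathbf X$ has $y_i=s$, and that $v:=d_i(s)\ge M$. Then $(i,s)$ is induced by a security report that is zero-sum at all other targets.*

*Proof.* Put

$$g(\mathbf y)=\min_{j\ne i}d_j(y_j),\qquad f(r)=\max\{g(\mathbf y):\mathbf y\in\mathbf X,\ y_i=r\}.$$

The function $f$ is piecewise linear on its domain. Choose $B>0$ larger than all its slopes, and let $\mathbf x$ attain $f(s)$. With $c=\min\{v,f(s)\}$, report

$$\hat u_i(r)=-c-B(r-s),\qquad \hat u_j=-d_j\quad(j\ne i).$$

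Target $i$ is a best response to $\mathbf y$ exactly when $g(\mathbf y)\ge c+B(y_i-s)$. Another target can be a best response only if $g(\mathbf y)\le c+B(y_i-s)$, and it then gives the defender $g(\mathbf y)$. In particular $(\mathbf x,i)$ is an outcome. It remains to show that no outcome gives the defender more than $v$.

If $y_i\le s$, an attack on $i$ gives at most $v$. Any other best response gives at most $c\le v$.

If $y_i>s$, then $d_i(y_i)>M$. The definition of $M$ forces $g(\mathbf y)\le M\le v$. The choice of $B$ also gives $g(\mathbf y)<f(s)+B(y_i-s)$. Together these yield $g(\mathbf y)<c+B(y_i-s)$. So $i$ is not attacked, and the defender gets $g(\mathbf y)\le v$. ∎

*Proof of Theorem 1(a).* An SSE that attacks $i$ has coverage at least $m_i$ and at least $t_i(M)$ there. A maximin strategy covers $i$ with probability at least $s_i$, so by convexity some strategy covers it with probability exactly $s_i$. Hence $V_i=u_i(s_i)$, and Lemma 1 induces $(i,s_i)$. The defender gets $d_i(s_i)=\max\{M,d_i(m_i)\}$.

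The numbers $M$, $m_i$ and $f(s_i)$ are LP values. The breakpoints of $f$ are projections of vertices of a polyhedron whose inequalities have polynomial bit size. So $B$ can be taken to be a number of polynomial bit size. ∎

If $\mathbf x$ is a maximin strategy with $x_i=s$, the argument of Lemma 1 also works with $c=M$ and any $B>0$. For subset-closed families, the vector $(s_j)_j$ is itself a maximin strategy. This recovers the theorem of Nguyen and Xu, including their report.

#### Step 2: When the Defender Plays Maximin

*Proof of Theorem 1(b).* Let $\mathcal E$ be releasable, write $i=i^*$, and take a maximin strategy $\mathbf y$. If every member of $\mathcal E$ contains $i$, then $y_i=1=s_i$.

Otherwise, write $\mathbf y$ as a mixture of members of $\mathcal E$. Replace each member $E$ containing $i$ by one that contains $E\setminus\{i\}$ and omits $i$. This gives $\mathbf y'$ with $y'_i=0$ and $y'_j\ge y_j$ for $j\ne i$. Some mixture of $\mathbf y$ and $\mathbf y'$ covers $i$ with probability $s_i$, and this mixture is still maximin.

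In both cases $f(s_i)\ge M$. The strategy $\mathbf x$ of Lemma 1 is therefore maximin.

Conversely, suppose that $E$ and $i$ violate releasability. Then $m_i=0$ and $E\setminus\{i\}\neq\emptyset$. Set $d_j(r)=r-1$ for $j\in E\setminus\{i\}$, and $d_j(r)=r$ for all other targets. Then $M=0$. Every maximin strategy covers all of $E\setminus\{i\}$ with probability one, and so covers $i$ with probability one too.

Set $u_i(r)=1-r$, and $u_j(r)=-r$ for $j\ne i$. Against a maximin strategy the attacker earns at most $0$. But $s_i=0$, so by part (a) he can earn $1$. ∎

#### Step 3: Tilting One Action in a General Game

In general, the defender's payoff from an action does not determine the attacker's. We therefore tilt the steep penalty slightly toward his true payoff. This makes the defender herself select a strategy that is good for him.

Rescale each player's payoffs into $[0,1]$. Multiplying a whole report by a positive number or adding a constant to it changes no outcome, so the rescaling does not affect the theorem.

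**Lemma 2.** *Suppose $v:=d_a(\mathbf x)>M$. Let $0<\varepsilon<v-M$ and $B>0$, and report*

$$\hat u_a(\mathbf y)=B\big[v-d_a(\mathbf y)+\varepsilon\,(u_a(\mathbf y)-u_a(\mathbf x))\big],\qquad \hat u_b=-d_b\quad(b\ne a).$$

*Then every SSE uses action $a$ and gives the attacker at least $u_a(\mathbf x)-1/(B\varepsilon)$.*

*Proof.* For $b\ne a$ we have $-1\le\hat u_b\le0$. Since $\hat u_a(\mathbf x)=0$, the pair $(\mathbf x,a)$ is an outcome, and the value is at least $v$.

Let $(\mathbf y,b)$ be an outcome with $b\ne a$. Then $\hat u_a(\mathbf y)\le0$, so $d_a(\mathbf y)\ge v-\varepsilon>M$. Some other action must therefore give the defender at most $M$ at $\mathbf y$. The action $b$ is the worst of those other actions for her, so $d_b(\mathbf y)\le M<v$. Hence $(\mathbf y,b)$ is not an SSE.

An SSE $(\mathbf y,a)$ has $d_a(\mathbf y)\ge v$ and $\hat u_a(\mathbf y)\ge-1$. Thus $B\varepsilon\,(u_a(\mathbf y)-u_a(\mathbf x))\ge-1$. ∎

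*Proof of Theorem 2.* We may assume $\eta<1$. Let $a$ be live. Mix a point attaining $V_a$ with a maximizer of $d_a$, giving the latter weight $\eta/2$. The result $\mathbf x$ has $d_a(\mathbf x)>M$ and $u_a(\mathbf x)\ge V_a-\eta/2$. Apply Lemma 2 with $\varepsilon=(d_a(\mathbf x)-M)/2$ and $B=2/(\varepsilon\eta)$. Every SSE then gives the attacker at least $V_a-\eta$.

If $a$ is not live, report $\hat u_a=2-d_a$ and zero-sum payoffs elsewhere. Action $a$ is then always chosen, the value is $M$, and a point attaining $V_a$ is an SSE strategy. This proves (a). Since the zero-sum report is itself a one-exception report, the lower bound in (b) follows as well.

For the upper bound, take any report. If its value exceeds $M$, every SSE uses some live action $a$ and gives the attacker at most $V_a$. If its value is $M$, every maximin strategy is an SSE strategy, so the guarantee is at most

$$\inf_{\mathbf y\text{ maximin}}\max\{u_a(\mathbf y):d_a(\mathbf y)=M\}=Z. \qquad ∎$$

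*Proof of Corollary 1.* The construction above needs one LP for $M$ and two LPs per action. If $S$ is the exceptional plan, then

$$\hat u_S(\mathbf y)=\sum_{j\in S}\big(\alpha u_j(y_j)-\beta d_j(y_j)+\gamma/|S|\big),$$

and each summand is a strictly decreasing line. ∎

## 4 Constrained Imitative Deception

We return to single-target attacks. *Value bounds* consist of strictly decreasing lines $\ell_j$ and $h_j$ with $\ell_j\le h_j$ on $[0,1]$. A security report is *admissible* if $\ell_j\le\hat u_j\le h_j$ on $[0,1]$ for all $j$. Equivalently, each reported reward and penalty lies in a given interval, as in Nguyen and Xu [2019].

Call a pair $(j,r)$ with $r\in[0,1]$ *$v$-good* if $d_j(r)>v$. Call the level $v$ *enforceable* if some number $\tau$ satisfies both of the following.

- **(E1)** $\ell_j(r)<\tau$ for every $v$-good pair $(j,r)$.
- **(E2)** Every $\mathbf y\in\mathbf X$ has a target $j$ with $d_j(y_j)\le v$ and $h_j(y_j)\ge\tau$.

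Enforceability plays the role that $v\ge M$ played in Section 3.

**Theorem 3.** *Let $\mathcal E$ be subset-closed, let $s\in[0,1]$, and put $v=d_i(s)$. Some admissible report induces $(i,s)$ if and only if:*

- ***(C1)*** *$v$ is enforceable;*
- ***(C2)*** *$\ell_j(r)<h_i(s)$ for every $v$-good pair $(j,r)$; and*
- ***(C3)*** *some $\mathbf y\in\mathbf X$ has $y_i=s$ and $\ell_j(y_j)\le h_i(s)$ for all $j$.*

The proof uses the following lemma. It is a variant of the fact that SSE strategies are minimax under subset-closed schedules [Korzhyk *et al.*, 2011].

**Lemma 3.** *Let $\mathcal E$ be subset-closed, and put $\mu=\min_{\mathbf y\in\mathbf X}\max_j\hat u_j(y_j)$. A security report induces $(i,s)$ exactly when $\hat u_i(s)\ge\mu$ and $\hat u_j(r)<\mu$ for all $d_i(s)$-good pairs $(j,r)$.*

*Proof.* It suffices to show that, for $r\in[0,1]$, an outcome $(\mathbf y,j)$ with $y_j=r$ exists exactly when $\hat u_j(r)\ge\mu$. Necessity is immediate. For sufficiency, take $\mathbf y$ attaining $\mu$. Then $r\le y_j$, and lowering $y_j$ to $r$ gives the required outcome. ∎

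*Proof of Theorem 3.* Suppose that an admissible report induces $(i,s)$. By Lemma 3, $\tau=\mu$ satisfies (E1). It also satisfies (E2), with $j$ any best response to $\mathbf y$. Condition (C2) follows from $\mu\le h_i(s)$, and the SSE strategy witnesses (C3).

Now assume the three conditions. By (C2), we may replace $\tau$ with $\min\{\tau,h_i(s)\}$. Choose an initial line for each target $j$ as follows.

- If $d_j(0)>v$, take $\ell_j$.
- If $d_j(1)\le v$, take $h_j$.
- Otherwise $t=t_j(v)$ lies in $[0,1)$, and (E1) gives $\ell_j(t)\le\tau$. Take $h_j$ if $h_j(t)\le\tau$. If not, take the convex combination of $\ell_j$ and $h_j$ whose value at $t$ is $\tau$.

In each case $\hat u_j(r)<\tau$ on $v$-good pairs. Moreover, $\hat u_j(r)\ge\tau$ whenever $r\in[0,1]$, $d_j(r)\le v$ and $h_j(r)\ge\tau$. The latter property gives $\hat u_i(s)\ge\tau$ and, by (E2), $\mu\ge\tau$. If $\hat u_i(s)\ge\mu$, Lemma 3 finishes the proof.

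Otherwise, move the report along a path of convex combinations. First lower each line $j\ne i$ to $\ell_j$, one at a time. Then raise line $i$ to $h_i$. Throughout the path,

$$\hat u_j(r)<\hat u_i(s)\quad\text{for every $v$-good pair }(j,r). \tag{1}$$

For $j\ne i$, this holds initially, and the two sides only move apart. For $j=i$, it holds because $r>s$.

At the start $\hat u_i(s)<\mu$, and at the end (C3) gives $\hat u_i(s)\ge\mu$. By continuity, some report on the path has $\hat u_i(s)=\mu$. By (1) and Lemma 3, it induces $(i,s)$. ∎

To *solve* a constrained game means to compute the supremum of the attacker's utility, together with a permitted report within any given $\eta>0$ of it. Polynomial time means polynomial in the input size and $\log(1/\eta)$.

### 4.1 Value-Bound Constraints

**Theorem 4.** *With value bounds and subset-closed $\mathcal E$, the game can be solved in polynomial time given the oracle. For an arbitrary, explicitly listed $\mathcal E$, it is NP-hard, even when the true payoffs are admissible.*

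*Proof of the algorithmic claim.* Fix $i$. We compute the set of $s$ that satisfy each of the three conditions.

By subset-closure, (C3) holds on an initial interval of $[0,1]$, which one LP finds.

For a given $j$, condition (C2) is vacuous if $d_j(1)\le v$. It reads $\ell_j(0)<h_i(s)$ if $d_j(0)>v$, and $\ell_j(t_j(v))\le h_i(s)$ otherwise. So (C2) holds on an explicit union of $O(N)$ intervals.

Both (E1) and (E2) become easier as $v$ grows. The enforceable levels thus form a half-line, whose endpoint lies between $\min_jP^d_j$ and $\max_jR_j^d$. Put

$$w_j=\min\{t_j(v),\,h_j^{-1}(\tau)\}.$$

Condition (E2) says that no $\mathbf y\in\mathbf X$ has $y_j>w_j$ for all $j$, and one LP tests this. Equivalently, $\mathbf w$ is not in the interior of $\mathbf X-\mathbb R^N_+$, a polyhedron whose facets have polynomial bit size.

The pairs $(v,\tau)$ satisfying (E1) and (E2) therefore form a union of faces in an arrangement of lines, each line of polynomial bit size. It follows that the endpoint of the half-line is a rational of polynomial size. For fixed rational $v$, so are the breakpoints in $\tau$.

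For fixed $v$, condition (E1) is either vacuous, in which case $v$ is enforceable, or reads $\tau\ge\tau_0$ or $\tau>\tau_0$ for an explicit $\tau_0$. Condition (E2) becomes easier as $\tau$ decreases. A single test, at $\tau_0$ or at $\tau_0+2^{-\mathrm{poly}}$ respectively, thus decides enforceability. Binary search with continued-fraction rounding finds the endpoint exactly, and one more test decides whether it is included.

We now know all inducible $s$ as a union of intervals. Their infimum determines the attacker's supremum at target $i$. We take the best $i$ and an inducible $s$ close enough to its infimum.

It remains to find the report on the path in the proof of Theorem 3. The inequality $\hat u_i(s)\ge\mu$ says that the vector $(\hat u_j^{-1}(\hat u_i(s)))_j$ lies in $\mathbf X-\mathbb R_+^N$. On each leg of the path, this vector moves monotonically along a segment. Indeed, only one coordinate changes on each early leg, and on the last leg all coordinates are affine in $\hat u_i(s)$. An LP finds the first point of entry, and a linear equation recovers the corresponding convex combination. ∎

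*Proof of hardness.* We reduce from Vertex Cover [Karp, 1972]. Take a graph with vertex set $Q$ and at least one edge, and a budget $k\ge2$. The targets are the vertices, the edges, and three extra targets $0,1,2$. Each pure strategy leaves *uncovered* exactly one of the following sets:

$$\{0,1\}\cup(Q\setminus\{p\})\ \ \text{for }p\in Q,\qquad \{e,p,q\}\ \text{ or }\ \{e,2\}\ \ \text{for an edge }e=pq .$$

Let $\theta=(k+1)/(2k+1)\le3/5$ and $\rho=\theta/(1-\theta)=(k+1)/k$. The payoffs are:

| | target $0$ | edges | all other targets |
|---|---|---|---|
| defender | $r$ | $1+r$ | $r-2$ |
| attacker | $1-2r$ | $\theta(1-r)$ | $1-r$ |

The only permitted lies are $\hat u_p(r)=R_p(1-r)$ at vertices $p$, with $R_p\in[1,2]$.

We claim that an edge $e=pq$ is attacked in some outcome exactly when $R_p,R_q\le\rho$. If these inequalities hold, leave $\{e,2\}$ uncovered with probability $\theta$, and $\{e,p,q\}$ otherwise. Then $e$ is a best response.

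Conversely, suppose $e$ is a best response, and write $\bar y_j=1-y_j$. Some reported utility is always positive, so $\bar y_e>0$. Every strategy has $\bar y_e\le\bar y_p+\bar y_2$. Combining this with $R_p\bar y_p\le\theta\bar y_e$ and $\bar y_2\le\theta\bar y_e$ gives $R_p\le\rho$. The same holds for $q$, which proves the claim.

Since $y_0=y_1$ always, target $0$ can be a best response only at $y_0=0$. The defender then uses only strategies of the first kind, so $\sum_py_p=1$. Target $0$ is a best response if and only if $y_p\ge1-1/R_p$ for all $p$.

An SSE therefore attacks target $0$ exactly when

$$\{p:R_p>\rho\}\text{ is a vertex cover}\qquad\text{and}\qquad\sum_p(1-1/R_p)\le1 .$$

Since $1-1/\rho=1/(k+1)$, such a cover has at most $k$ vertices. Conversely, given a cover of size at most $k$, set $R_p=k/(k-1)$ on it and $R_p=1$ elsewhere. The attacker then earns $1$.

If no such cover exists, he earns at most $2/3$. An edge pays at most $3/5$. Also, leaving $\{e,2\}$ uncovered with probability $2/3$ and $\{e,p,q\}$ otherwise makes target $2$ a best response at coverage $1/3$. So an SSE that attacks a vertex, target $1$ or target $2$ covers it with probability at least $1/3$. ∎

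### 4.2 Target-Limited Constraints

Now let the true payoffs be admissible, and allow the report to differ from them on at most $L$ targets. For a set $D$ of targets on which lies are allowed, Theorem 3 applies with $\ell_j=h_j=u_j$ outside $D$. Enlarging $D$ preserves each of (C1), (C2) and (C3). These conditions appear to compete for the $L$ lies, but the next lemma separates them.

**Lemma 4.** *If $\mathcal E$ is subset-closed, then (C2) implies (C1) or (C3).*

*Proof.* Suppose (C3) fails, and let $\tau=h_i(s)$. Then (E1) is just (C2). To verify (E2), take $\mathbf y\in\mathbf X$. If $y_i\le s$, use $j=i$. Otherwise lower $y_i$ to $s$. The failure of (C3) gives $j\ne i$ with $\ell_j(y_j)>\tau$. Then $h_j(y_j)\ge\tau$, and (C2) gives $d_j(y_j)\le v$. ∎

**Theorem 5.** *With value bounds and a limit on lies, the game can be solved in polynomial time when there are no schedules. It is NP-hard when $\mathcal E$ consists of all subsets of explicitly listed sets.*

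*Proof of the algorithmic claim.* Fix $i$, and fix whether $i\in D$. Call $D$ *eligible* if it agrees with this choice and $|D|\le L$. The number $\sigma=h_i(s)$ is then the same for all eligible sets.

Condition (C2) constrains each target separately. If some eligible set satisfies it, there is therefore a smallest such set $D_0(s)$. By Lemma 4, $D_0(s)$ already satisfies one of (C1) and (C3). Consequently, $(i,s)$ is inducible with an eligible set exactly when both of the following hold:

- some eligible superset of $D_0(s)$ satisfies (C1);
- some eligible superset of $D_0(s)$, possibly a different one, satisfies (C3).

For the converse direction, use the superset belonging to the condition that $D_0(s)$ might lack.

Without schedules, put $z_j=\ell_j^{-1}(\sigma)$ and write $r^+=\max\{r,0\}$. The conditions become

$$\text{(C3):}\quad z_j\le1\ \text{ for all }j\ne i,\quad\text{and}\quad s+\sum_{j\ne i}z_j^+\le K;$$

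$$\text{(E2):}\quad w_j\ge1\ \text{ for some }j,\quad\text{or}\quad\sum_jw_j^+\ge K .$$

For fixed $(s,\tau)$, each of the two searches is greedy. The requirements on single targets, namely (C2), (E1) and $z_j\le1$, either fail outright or force certain targets into the set. The remaining lies go to the targets where a lie improves the relevant sum most. For the alternative $w_j\ge1$, try each $j$.

With or without a lie, the terms of each target are piecewise affine in $(s,\tau)$ with $O(1)$ pieces. Draw the lines on which a piece ends, a single-target condition changes, or two pieces of the greedy improvements coincide. There are $O(N^2)$ such lines.

On each face of their arrangement, the forced sets and greedy orders are constant, so the remaining conditions are linear in $(s,\tau)$. Minimizing $s$ face by face takes polynomial time. We then choose the best $i$ and the best decision about $i\in D$, and construct the report as in Theorem 4. ∎

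*Proof of hardness.* Take a Vertex Cover instance with vertex set $Q$, $|Q|=n$, at least one edge, and budget $L$. The targets are $Q\cup\{0\}$. Let $\mathcal E$ consist of all subsets of the sets $(Q\setminus e)\cup\{0\}$, for edges $e$. Put $t=1-1/n$, and for $p\in Q$ set

$$d_0(r)=r,\qquad \ell_0(r)=u_0(r)=h_0(r)=1-r,$$

$$d_p(r)=r-t,\qquad \ell_p(r)=u_p(r)=-1-r,\qquad h_p(r)=1+t-r .$$

Let $D$ be a vertex cover with $|D|\le L$. Every pure strategy misses a vertex of $D$, so every $\mathbf y\in\mathbf X$ has $y_p\le1-1/|D|\le t$ for some $p\in D$. This is (E2) for $v=0$ and $\tau=1$. Conditions (E1), (C2) and (C3) are immediate for the pair $(0,0)$. The attacker thus earns $1$.

If instead his lies miss an edge $e$, the defender can cover $Q\setminus e$ fully and cover target $0$ with probability $1/n$. Target $0$ is then a best response, so the value is at least $1/n$. The attacker earns at most $1-1/n$. ∎

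### 4.3 Additive Constraints

The report in Corollary 1 values a target differently in one plan than in the others. An *additive report* instead uses the same strictly decreasing line for a target in every plan. This restriction can remove the attacker's entire gain, and it makes his problem hard.

**Theorem 6.** *Consider multi-target games with explicitly listed plans, no schedules, and $V=1$. It is NP-hard to distinguish games in which an additive report earns $1$ from games in which every additive report earns at most $0$.*

*Proof.* Take a 3-CNF formula with $n$ clauses, none of which contains complementary literals. Let $S$ contain one target for each clause. Add two targets $\lambda^+,\lambda^-$ for each literal $\lambda$, and one dummy target that belongs to no plan. With $K=N-1$, the defender can choose the coverage of the non-dummy targets freely.

Let $C(\lambda)\subseteq S$ be the clauses containing $\lambda$. The plans are $S$ and, for all literals $\lambda$ and variables $p$,

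$$T_\lambda=(S\setminus C(\lambda))\cup\{\lambda^+,\lambda^-\},$$

$$G_p=\big(S\setminus(C(p)\cup C(\bar p))\big)\cup\{p^+,\bar p^+\},\qquad H_p=S\cup\{p^-,\bar p^-\}.$$

As indicator vectors, they satisfy

$$T_p+T_{\bar p}=G_p+H_p. \tag{2}$$

The defender's line is $r/n$ on clause targets, $1+r$ on each $\lambda^+$, and $r-5$ on each $\lambda^-$. So she gets a payoff in $[0,1]$ from $S$, at least $2$ from each $G_p$, and a negative payoff from all other plans.

The attacker's line is $1/n-r$ on clause targets and $-1-r$ elsewhere. So $S$ pays him $1-\sum_{j\in S}y_j$, and all other plans pay a negative amount. Since $M<0$, we have $V=1$.

Given a satisfying assignment, report $-r$ on clause targets, $1-r$ on the targets of true literals, and $-n-2-r$ on the targets of false literals. Any plan containing a target of a false literal is then reported as strictly worse than $S$. For a true literal $\lambda$,

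$$\hat u_{T_\lambda}(\mathbf y)-\hat u_S(\mathbf y)=\sum_{j\in C(\lambda)}y_j+(1-y_{\lambda^+})+(1-y_{\lambda^-}).$$

Thus $S$ is a best response exactly when all clause targets are uncovered and all targets of true literals are fully covered. The defender gets $0$ in that outcome and a negative payoff in all others. The attacker earns $1$.

Conversely, suppose that an additive report earns a positive amount. The corresponding SSE is $(\mathbf y,S)$, with $y_j<1$ for all $j\in S$. Its value is at most $1$, so no $G_p$ is a best response to $\mathbf y$.

Raising $y_j$ slightly, for $j\in S$, would improve the defender's payoff from $S$. So $S$ must then cease to be a best response. All plans containing $j$ change by the same amount, so some plan that omits $j$ is already a best response to $\mathbf y$. This plan must be $T_\lambda$ for a literal $\lambda$ of clause $j$.

By (2), if $T_p$ and $T_{\bar p}$ were both best responses, $G_p$ would be one too. The literals $\lambda$ for which $T_\lambda$ is a best response are therefore consistent, and they satisfy every clause. ∎

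## 5 Summary

The maximin theorem for imitative deception makes two claims of different scope. Its claim about the defender's strategy holds, for single-target attacks, exactly under releasable schedules. Its claim that the attacker should appear strictly competitive holds in every finite Stackelberg game, up to one exceptional action and an arbitrarily small loss. For single-target attacks, value bounds remain tractable under subset-closed schedules, and a limit on lies remains tractable without schedules. We leave open the complexity of additive reports when the plans are all sets of a given size.
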